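\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\cW}{\mathcal{W}_{\bm v,B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}{\boldsymbol n}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE\bf
A Maximum-Principle Proof of the Mode-Weighted Transport Certificate for Reflected Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
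A switching diffusion with expansive modes may still contract a transport cost. Zhu and Zhang proved that two families of certificate inequalities give exponential contraction of a mode-weighted cost with unit prefactor. Their theorem concerns Lipschitz drifts, bounded Lipschitz switching rates, and a common constant diffusivity, on $\R^n$ or on a compact convex $C^2$ domain with normal reflection. It assumes that the Neumann test functions form a core for the generator. We give a short proof under the same hypotheses. Elementary calculus bounds the generator at a point where the sum of two test functions minus the cost is largest. Kantorovich duality turns this bound into contraction over one exponential time average, and iteration finishes the proof. No coupled process, stochastic calculus, or regularization of the cost is needed. The argument applies directly to weak solutions of the Fokker-Planck-Kolmogorov system, so it needs no separate uniqueness theorem either.
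\end{abstract}

\section{Introduction}

In a switching diffusion, a finite-state mode selects the drift of a continuous state, and that state may in turn determine the rates at which the mode jumps. Two copies started in the same mode at different positions can then jump to different modes. A comparison of their laws has to weigh spatial separation against mode mismatch.

Wasserstein convergence for switching processes is usually proved by coupling \cite{benaim,cloez,shao}. There is also a dual approach to transport estimates. Natile, Peletier, and Savar\'e \cite{nps} combined Kantorovich duality with a maximum principle in doubled variables to treat Fokker-Planck equations with monotone drift on $\R^n$. The relation between doubling of variables and coupling is developed in \cite{porretta,dellacorte}, and dual potentials are applied to jump processes in \cite{alfonsi}. Lim and Teoh \cite[Sec.~3]{limteoh} characterize transport stability of Feller semigroups by dual generator inequalities. Our strategy is that of \cite{nps,limteoh}, although we use none of their results.

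Our objective is a simpler proof of the main theorem of Zhu and Zhang \cite[Thm.~1]{zz}. It states that explicit equal-mode and unequal-mode inequalities imply
\begin{equation*}
 \cW(\mu_t,\tilde\mu_t)\le e^{-\eta t}\cW(\mu_0,\tilde\mu_0),\qquad t\ge0,
\end{equation*}
both along the semigroup and along weak solutions of the no-flux Fokker-Planck-Kolmogorov (FPK) system, under Assumptions~\ref{ass:core}--\ref{ass:cross} below. The cost, the certificate, and the theorem are theirs. Their proof constructs a Markov coupling and smooths the cost at coincident positions. It then estimates the drift and jump errors caused by smoothing, applies a localized It\^o formula with reflection terms, and removes both approximations. A Laplace-transform uniqueness theorem carries the estimate over to weak solutions.

These steps disappear on the dual side. The generator acts on smooth test functions and never on the cost, so the kink of the cost does no harm. The boundary is handled by one observation: the two positions at a maximum are either both interior or both on the boundary with the same normal. Finally, an exponential time average of a weak solution is again a weak solution, so a single static inequality can be iterated.

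The proof imports only Kantorovich duality and two basic facts about semigroup generators. It does rely on the core hypothesis for both conclusions. That hypothesis is part of the theorem in \cite{zz}, where it is used only for the conclusion about weak solutions.

\section{Switching Diffusion and Weak FPK Solutions}
\label{sec:model}

\subsection{State process}

Let $\M=\{1,\ldots,M\}$ and $\X=\Omega\times\M$. Here $\Omega$ is $\R^n$, or a compact convex domain with $C^2$ boundary and outward unit normal $\nn$. For a constant $\nu\ge0$, the position solves
\begin{equation}
 \dd X_t=f_{\sigma_t}(X_t)\dd t+\sqrt{2\nu}\dd W_t-\nn(X_t)\dd K_t,
 \label{eq:sde}
\end{equation}
where $W$ is a Brownian motion and $K$ is the boundary regulator, absent on $\R^n$. The mode $\sigma_t$ jumps from $i$ to $k\ne i$ at rate $\lambda_{ik}(X_t)$. We write $(P_t)$ for the conservative transition semigroup of this process, $\mu(g)=\int g\dd\mu$, and $\varphi_i=\varphi(\cdot,i)$.

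\subsection{Generator and weak solutions}

If $\Omega=\R^n$, let $\cD=C_c^2(\R^n;\R^M)$. Otherwise, let $\cD$ consist of the $\varphi\in C^2(\Omega;\R^M)$ with $\langle\nabla\varphi_i,\nn\rangle=0$ on $\partial\Omega$ for every $i$. On $\cD$ the generator is
\begin{align}
 \cA\varphi(x,i)={}&\langle f_i(x),\nabla\varphi_i(x)\rangle+\nu\Delta\varphi_i(x)\notag\\
 &+\sum_{k\ne i}\lambda_{ik}(x)[\varphi_k(x)-\varphi_i(x)].
 \label{eq:generator}
\end{align}

\begin{assumption}[Regularity and core]
\label{ass:core}
The drifts $f_i$ are Lipschitz, and the rates $\lambda_{ik}$ are nonnegative, bounded, and Lipschitz. The class $\cD$ is a core for the generator $\cA$ of the Feller semigroup $(P_t)$ on $C_0(\X)$.
\end{assumption}

For $\tau>0$, the operator $I-\tau\cA$ maps the domain of $\cA$ onto $C_0(\X)$ \cite[Ch.~1, Prop.~2.1]{ek}. A core is dense in that domain for the graph norm, so
\begin{equation}
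 (I-\tau\cA)\cD\ \text{ is dense in }C_0(\X).
 \label{eq:dense}
\end{equation}

A \emph{weak solution} of the no-flux FPK system is a narrowly continuous curve $(\mu_t)_{t\ge0}$ of probability measures on $\X$ such that
\begin{equation}
 \mu_t(\varphi)=\mu_0(\varphi)+\int_0^t\mu_s(\cA\varphi)\dd s,
 \qquad\varphi\in\cD.
 \label{eq:weak}
\end{equation}
Every curve $\mu_0P_t$ is a weak solution. Indeed, \eqref{eq:weak} follows from $P_t\varphi-\varphi=\int_0^tP_s\cA\varphi\dd s$ \cite[Ch.~1, Prop.~1.5]{ek}, and narrow continuity follows from strong continuity on $C_0(\X)$ and conservation of mass.

\section{Transport Discrepancy and Its Dual Form}
\label{sec:transport}

Fix weights $\bm v\in\R_{>0}^M$ and a graph cost $B=[\beta_{ij}]$, that is, a metric on $\M$. Put $a_{ij}=\min\{v_i,v_j\}$. The cost between $z=(x,i)$ and $\tilde z=(y,j)$ is
\begin{equation}
 D(z,\tilde z)=a_{ij}\|x-y\|+\beta_{ij}.
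 \label{eq:cost}
\end{equation}
In \cite{zz} it is introduced as the infimum over $q\in\Omega$ of $v_i\|x-q\|+\beta_{ij}+v_j\|q-y\|$. The two agree by the triangle inequality and the choices $q=x$ and $q=y$. For probability measures $\mu,\tilde\mu$ on $\X$, set
\begin{equation*}
 \cW(\mu,\tilde\mu)=\inf_\pi\int D\dd\pi\in[0,\infty],
\end{equation*}
where $\pi$ ranges over their couplings. This is finite on the class $\Pone(\X)$ of laws with finite first moment.

For $\theta>0$ and bounded functions $g,\tilde g$, define
\begin{equation*}
 G_\theta(g,\tilde g)=\sup_{z,\tilde z\in\X}
 \big[g(z)+\tilde g(\tilde z)-\theta D(z,\tilde z)\big].
\end{equation*}
Kantorovich duality holds for every nonnegative continuous cost on a Polish space \cite[Thm.~5.10(i)]{villani}. It says that $\theta\cW(\mu,\tilde\mu)$ is the supremum of $\mu(g)+\tilde\mu(\tilde g)$ over all $g,\tilde g\in C_b(\X)$ with $G_\theta(g,\tilde g)\le0$. We use the following routine variant.

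\begin{lemma}[Dual form]
\label{lem:dual}
For every dense subset $\cE$ of $C_0(\X)$,
\begin{equation}
 \theta\cW(\mu,\tilde\mu)=\sup_{g,\tilde g\in\cE}
 \big[\mu(g)+\tilde\mu(\tilde g)-G_\theta(g,\tilde g)\big].
 \label{eq:dual}
\end{equation}
\end{lemma}

\begin{proof}
The bracket is unchanged when a constant is added to $g$ or to $\tilde g$. Duality therefore gives \eqref{eq:dual} with $C_b(\X)$ in place of $\cE$, and we may take $g,\tilde g\ge0$. Multiply both by continuous compactly supported cutoffs $0\le\chi\uparrow1$. This does not increase $G_\theta$, and the integrals converge, so $C_0(\X)$ suffices. The bracket is continuous in the uniform norm, so $\cE$ suffices too.
\end{proof}

\section{Maximum Principle for Exponential Contraction}
\label{sec:certificate}

\subsection{Coefficient bounds}

The remaining hypotheses and the two margins are those of \cite{zz}. Throughout, $x,y\in\Omega$ and $r=\|x-y\|$.

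\begin{assumption}[Equal-mode drift]
\label{ass:same}
There are $c_i\in\R$ with $\langle x-y,f_i(x)-f_i(y)\rangle\le-c_ir^2$.
\end{assumption}

\begin{assumption}[Rates]
\label{ass:rates}
For $k\ne i$, the rate $\lambda_{ik}$ has infimum $\underline\lambda_{ik}$ and supremum $\overline\lambda_{ik}$, and $|\lambda_{ik}(x)-\lambda_{ik}(y)|\le L_{ik}r$.
\end{assumption}

\begin{assumption}[Unequal-mode drift]
\label{ass:cross}
For $i\ne j$ there are $\kappa_{ij}\in\R$ and $h_{ij}\ge0$ with
\begin{align*}
 \langle x-y,f_i(x)-f_j(y)\rangle&\le(\kappa_{ij}r+h_{ij})r,\\
 \|f_i(x)-f_j(x)\|&\le h_{ij}.
\end{align*}
\end{assumption}

With $s^+=\max\{s,0\}$ and $s^-=\min\{s,0\}$, put
\begin{align}
 S_i={}&-c_iv_i+\sum_{k\ne i}L_{ik}\beta_{ik}\notag\\
 &+\sum_{k\ne i}\big[(v_k-v_i)^+\overline\lambda_{ik}
 +(v_k-v_i)^-\underline\lambda_{ik}\big],
 \label{eq:S}
\end{align}
and, for $i\ne j$,
\begin{align}
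 &C_{ij}(x,y)=a_{ij}(\kappa_{ij}r+h_{ij})\notag\\
 &\quad+\sum_{k\ne i}\lambda_{ik}(x)[(a_{kj}-a_{ij})r+\beta_{kj}-\beta_{ij}]\notag\\
 &\quad+\sum_{l\ne j}\lambda_{jl}(y)[(a_{il}-a_{ij})r+\beta_{il}-\beta_{ij}].
 \label{eq:C}
\end{align}

\subsection{Boundary geometry}

The right derivative of $s\mapsto\|x-y+se\|$ at $s=0$ is
\begin{equation*}
 \ell(e)=\begin{cases}\langle x-y,e\rangle/r,&x\ne y,\\ \|e\|,&x=y.\end{cases}
\end{equation*}
The next lemma covers interior, boundary, and coincident positions together. Combining convexity with the Neumann condition is a standard device in two-point maximum principles; see, for example, \cite{andrews}.

\begin{lemma}[Derivatives at a two-point maximum]
\label{lem:max}
Let $a>0$, and let $u,w\in C^2(\Omega)$ have zero normal derivative on $\partial\Omega$. If $(x,y)$ maximizes $u(x)+w(y)-a\|x-y\|$ over $\Omega^2$, then, for all $\xi,\zeta\in\R^n$,
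\begin{align}
 \langle\xi,\nabla u(x)\rangle+\langle\zeta,\nabla w(y)\rangle
 &\le a\,\ell(\xi-\zeta),\label{eq:first}\\
 \Delta u(x)+\Delta w(y)&\le0.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Suppose $x\in\partial\Omega$. Convexity gives $\langle x-y,\nn(x)\rangle\ge0$. If this inequality were strict, moving $x$ to $x-s\nn(x)$ would shorten the distance to first order in $s$ and change $u$ only by $o(s)$, contradicting maximality. Thus $y$ lies on the supporting hyperplane at $x$, which forces $y\in\partial\Omega$ and $\nn(y)=\nn(x)$. By symmetry, either both points are interior, or both lie on the boundary with a common normal $\nn$. Put $H=\R^n$ in the first case and $H=\{\xi:\langle\xi,\nn\rangle<0\}$ in the second.

For $\xi,\zeta\in H$ and small $s>0$, the points $x+s\xi$ and $y+s\zeta$ belong to $\Omega$. Hence
\begin{align}
 &u(x+s\xi)-u(x)+w(y+s\zeta)-w(y)\notag\\
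 &\qquad\le a\big(\|x-y+s(\xi-\zeta)\|-r\big).
 \label{eq:move}
\end{align}
Dividing by $s$ and letting $s\downarrow0$ gives \eqref{eq:first} for $\xi,\zeta\in H$. In the boundary case, subtracting the same large multiple of $\nn$ from any two vectors puts both in $H$ and changes neither side of \eqref{eq:first}. So \eqref{eq:first} holds for all $\xi,\zeta$.

Taking $\zeta=\xi$ in \eqref{eq:first} shows that $\nabla u(x)+\nabla w(y)=0$. The second-order expansion of \eqref{eq:move} with $\zeta=\xi\in H$ then gives $\xi^\top[\nabla^2u(x)+\nabla^2w(y)]\xi\le0$. This extends to every $\xi$, because $H\cup(-H)$ is dense. Taking the trace proves \eqref{eq:second}.
\end{proof}

\subsection{Main result}

\begin{thm}[Pairwise contraction, Zhu and Zhang]
\label{thm:main}
Let Assumptions~\ref{ass:core}--\ref{ass:cross} hold, and let the weights $\bm v$, the graph cost $B$, and $\eta>0$ satisfy
\begin{equation}
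 S_i\le-\eta v_i,\qquad
 C_{ij}(x,y)\le-\eta(a_{ij}r+\beta_{ij})
 \label{eq:certificate}
\end{equation}
for all $i\in\M$, $j\ne i$, and $x,y\in\Omega$. Then any two weak solutions satisfy
\begin{equation}
 \cW(\mu_t,\tilde\mu_t)\le e^{-\eta t}\cW(\mu_0,\tilde\mu_0),
 \qquad t\ge0.
 \label{eq:contraction}
\end{equation}
In particular, \eqref{eq:contraction} holds for $\mu_t=\mu_0P_t$ and $\tilde\mu_t=\tilde\mu_0P_t$, for all $\mu_0,\tilde\mu_0\in\Pone(\X)$.
\end{thm}

\begin{proof}
\emph{Step 1: the generator at a maximum.}
Let $\varphi,\psi\in\cD$ and
\begin{equation*}
 \Phi(z,\tilde z)=\varphi(z)+\psi(\tilde z)-D(z,\tilde z).
\end{equation*}
This function attains its supremum $G_1(\varphi,\psi)$. That is clear for compact $\Omega$. On $\R^n$, we have $\Phi(z,z)=0$ outside the two supports, and $\{\Phi>0\}$ is bounded: on this set one of the points lies in a support and $D\le\|\varphi\|_\infty+\|\psi\|_\infty$. We claim that at a maximizer $z=(x,i)$, $\tilde z=(y,j)$,
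\begin{equation}
 \cA\varphi(z)+\cA\psi(\tilde z)\le-\eta D(z,\tilde z).
 \label{eq:key}
\end{equation}

First vary the positions. Apply Lemma~\ref{lem:max} with $u=\varphi_i$, $w=\psi_j$, $a=a_{ij}$, $\xi=f_i(x)$, and $\zeta=f_j(y)$. The drift and diffusion terms on the left of \eqref{eq:key} total at most $a_{ij}\ell(f_i(x)-f_j(y))$. By Assumptions~\ref{ass:same} and~\ref{ass:cross}, this is at most $-c_iv_ir$ if $i=j$, and at most $a_{ij}(\kappa_{ij}r+h_{ij})$ if $i\ne j$. Both bounds include the case $r=0$.

Next vary the modes. With $p_k=\varphi_k(x)-\varphi_i(x)$ and $q_l=\psi_l(y)-\psi_j(y)$, the jump terms in \eqref{eq:key} are
\begin{equation*}
 \sum_{k\ne i}\lambda_{ik}(x)p_k+\sum_{l\ne j}\lambda_{jl}(y)q_l.
\end{equation*}
We have $p_i=q_j=0$, and maximality gives, for all $k,l$,
\begin{equation}
 p_k+q_l\le(a_{kl}-a_{ij})r+\beta_{kl}-\beta_{ij}.
 \label{eq:modes}
\end{equation}
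If $i\ne j$, bound $p_k$ by taking $l=j$, and bound $q_l$ by taking $k=i$. This produces the two sums in \eqref{eq:C}, so the left side of \eqref{eq:key} is at most $C_{ij}(x,y)$.

If $i=j$, then \eqref{eq:modes} and $a_{ik}\le v_i$ give $p_k,q_k\le\beta_{ik}$ and $p_k+q_k\le(v_k-v_i)r$. Let $m_k=\min\{\lambda_{ik}(x),\lambda_{ik}(y)\}$. Then
\begin{align}
 &\lambda_{ik}(x)p_k+\lambda_{ik}(y)q_k\notag\\
 &\quad\le m_k(p_k+q_k)+|\lambda_{ik}(x)-\lambda_{ik}(y)|\beta_{ik}\notag\\
 &\quad\le\big[m_k(v_k-v_i)+L_{ik}\beta_{ik}\big]r.
 \label{eq:split}
\end{align}
Since $\underline\lambda_{ik}\le m_k\le\overline\lambda_{ik}$, the left side of \eqref{eq:key} is at most $S_ir$. In both cases \eqref{eq:certificate} proves \eqref{eq:key}.

\emph{Step 2: one exponential average.}
Fix $\tau>0$. For a weak solution $\mu=(\mu_t)$, define
\begin{equation*}
 (T\mu)_t=\int_0^\infty e^{-s}\mu_{t+\tau s}\dd s.
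\end{equation*}
This is an average of time shifts of $\mu$, so it is a weak solution by Fubini's theorem and dominated convergence.

For $\varphi,\psi\in\cD$, put $g=\varphi-\tau\cA\varphi$ and $\tilde g=\psi-\tau\cA\psi$. By \eqref{eq:weak},
\begin{equation*}
 (T\mu)_0(g)=-\int_0^\infty\frac{\mathrm d}{\mathrm ds}
 \big[e^{-s}\mu_{\tau s}(\varphi)\big]\dd s=\mu_0(\varphi),
\end{equation*}
and likewise $(T\tilde\mu)_0(\tilde g)=\tilde\mu_0(\psi)$. At the maximizer of Step~1, inequality \eqref{eq:key} says that
\begin{equation*}
 g(z)+\tilde g(\tilde z)-(1+\tau\eta)D(z,\tilde z)\ge\Phi(z,\tilde z).
\end{equation*}
Thus $G_{1+\tau\eta}(g,\tilde g)\ge G_1(\varphi,\psi)$, and
\begin{align*}
 &(T\mu)_0(g)+(T\tilde\mu)_0(\tilde g)-G_{1+\tau\eta}(g,\tilde g)\\
 &\quad\le\mu_0(\varphi)+\tilde\mu_0(\psi)-G_1(\varphi,\psi)
 \le\cW(\mu_0,\tilde\mu_0).
\end{align*}
Take the supremum over $\varphi,\psi\in\cD$. By \eqref{eq:dense} and Lemma~\ref{lem:dual},
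\begin{equation}
 \cW\big((T\mu)_0,(T\tilde\mu)_0\big)
 \le\frac{\cW(\mu_0,\tilde\mu_0)}{1+\tau\eta}.
 \label{eq:onestep}
\end{equation}

\emph{Step 3: iteration.}
Fix $t>0$, take $\tau=t/N$, and apply \eqref{eq:onestep} $N$ times. We have $(T^N\mu)_0=\mathbb E\,\mu_{\Gamma_N}$, where $\Gamma_N$ is a sum of $N$ independent exponential variables of mean $t/N$. For all $g,\tilde g\in C_0(\X)$, Lemma~\ref{lem:dual} therefore gives
\begin{align*}
 &\mathbb E\big[\mu_{\Gamma_N}(g)+\tilde\mu_{\Gamma_N}(\tilde g)\big]-G_1(g,\tilde g)\\
 &\qquad\le(1+\eta t/N)^{-N}\cW(\mu_0,\tilde\mu_0).
\end{align*}
The variable $\Gamma_N$ has mean $t$ and variance $t^2/N$, and the function $s\mapsto\mu_s(g)+\tilde\mu_s(\tilde g)$ is bounded and continuous. Hence the expectation tends to $\mu_t(g)+\tilde\mu_t(\tilde g)$. Letting $N\to\infty$ and then taking the supremum over $g,\tilde g$ proves \eqref{eq:contraction}.
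\end{proof}

The standard fixed-point argument now gives the invariant law. On $\R^n$ it does not need the additional Foster-Lyapunov condition of \cite[Cor.~1]{zz}.

\begin{corollary}[Invariant law]
\label{cor:invariant}
Under the hypotheses of Theorem~\ref{thm:main}, $(P_t)$ has exactly one invariant probability measure $\mu_\star$. It belongs to $\Pone(\X)$, and
$\cW(\mu_0P_t,\mu_\star)\le e^{-\eta t}\cW(\mu_0,\mu_\star)$
for every $\mu_0\in\Pone(\X)$.
\end{corollary}

\begin{proof}
Each $P_t$ preserves $\Pone(\X)$. This is trivial for compact $\Omega$, and on $\R^n$ it follows from \eqref{eq:sde}, linear growth of the drifts, and Gronwall's inequality. The cost $D$ lies between two positive multiples of the complete metric $\|x-y\|+\mathbf 1_{\{i\ne j\}}$, whose $1$-Wasserstein distance makes $\Pone(\X)$ complete \cite[Thm.~6.18]{villani}. By Theorem~\ref{thm:main}, $P_s$ is a strict contraction of this space for some large $s$. Let $\mu_\star$ be its unique fixed point. Every $\mu_\star P_t$ is also fixed by $P_s$, so $\mu_\star$ is invariant, and the estimate follows from \eqref{eq:contraction}.

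In particular, $P_tg(z)\to\mu_\star(g)$ for all $z\in\X$ and $g\in C_b(\X)$. For any invariant law $\widehat\mu$, dominated convergence gives $\widehat\mu(g)=\widehat\mu(P_tg)\to\mu_\star(g)$. Hence $\widehat\mu=\mu_\star$.
\end{proof}

\subsection{Relation to the coupling argument}

Step~1 retains the algebra behind the certificate in \cite{zz}. Moving both positions in the same direction in Lemma~\ref{lem:max} corresponds to driving two copies by one Brownian motion. Splitting off the smaller rate in \eqref{eq:split} corresponds to the coupling of jump clocks in \cite{benaim,zz}. Here each is a comparison of function values at one point, and no process has to realize it. Steps~2 and~3 are the probabilistic form of Hille's exponential formula \cite{chung}, applied to weak solutions.

The reduction to \eqref{eq:key} loses nothing. If \eqref{eq:contraction} holds for Dirac initial laws, then
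\begin{equation*}
 P_t\varphi(z)+P_t\psi(\tilde z)\le G_1(\varphi,\psi)+e^{-\eta t}D(z,\tilde z).
\end{equation*}
At a maximizer of $\Phi$ this is an equality for $t=0$, and differentiating there returns \eqref{eq:key}. This is the kind of equivalence studied in \cite{limteoh}.

\section{Conclusion}
\label{sec:conclusion}

The contraction theorem of Zhu and Zhang follows, under its original hypotheses, from one inequality at a maximum point. Varying the positions gives the drift and diffusion bounds, including at the boundary and at coincident positions. Varying the modes gives the jump bounds. Duality and exponential averaging then yield the certified rate with unit prefactor, for the semigroup and for weak FPK solutions at once. The argument uses the core hypothesis through \eqref{eq:dense}. It compares laws at each fixed time and does not construct a Markov coupling of trajectories.

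\end{document}
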